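\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\proba}{\mathbf{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\med}{median}

\title{The Cost of Roughness in Particle Swarm Optimization:\\
Order-Optimal Exponents for Perturbed\\ Polyak--\L ojasiewicz Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
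We study how the cost of Particle Swarm Optimization (PSO) grows with the dimension $d$. The objective $\calE$ is an arbitrary function satisfying $f\le\calE\le(1+\delta)f+\Delta$, where $f\ge0$ is a smooth Polyak--\L ojasiewicz function with condition number $\kappa$. For a target accuracy $\veps\ge2\Delta$, set $\vt=\kappa(\delta+\Delta/\veps)$. We prove that the time-discrete PSO scheme of Borghi, Huang and Kim, with suitable parameters and a decreasing noise floor, reaches $f\le\veps$ after $(1+\vt^2)^{O(d)}$ evaluations, up to a polynomial factor. We also prove that every randomized algorithm needs $(1+\vt^2)^{\Omega(d)}$ evaluations in the worst case, provided $\Delta=0$ or $\kappa\ge10^4$. The swarm therefore attains the minimax exponent up to an absolute constant. For small $\vt$ and large $d$, the upper bound holds throughout the mean-square stability region of the stagnation dynamics, with weights tuned by their effective sample size. In the remaining range we use the scheme without inertia. Averaging is essential: if the consensus point is replaced by the best position found so far, at least of order $(1+\kappa\delta)^{(d-1)/2}$ evaluations are needed. For $\kappa=1$, $\Delta=0$ and $\delta=d^{-1/2}$, this separates a polynomial cost from a cost $\exp(\Omega(\sqrt d))$.
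\end{abstract}

\medskip
\textbf{Keywords:} Particle swarm optimization, consensus point, curse of dimensionality, minimax complexity, global optimization

\section{Introduction}

This paper asks how many function evaluations a particle swarm needs to minimize a rough function $\calE:\R^d\to\R$, and whether another method could do with substantially fewer. In Particle Swarm Optimization (PSO) \cite{KE}, particles with positions $X_n^i$ and velocities $V_n^i$, $i=1,\dots,N$, are pulled towards a common guide $g_n$. We consider the version without personal bests that was analyzed by Borghi, Huang and Kim \cite{BHK}:
\begin{equation}\label{eq:pso}
\begin{dcases}
X_{n+1}^i=X_n^i+V_{n+1}^i,\\
V_{n+1}^i=(1-\gamma)V_n^i+\lambda(g_n-X_n^i)+\sigma\bigl(s_n+|g_n-X_n^i|\bigr)\xi_n^i .
\end{dcases}
\end{equation}
The $\xi_n^i$ are independent standard Gaussian vectors, and $s_n>0$ is the noise floor, called $\sigma_0$ in \cite{BHK}. The guide is the consensus point
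\begin{equation}\label{eq:consensus}
g_n=\sum_{i=1}^Nw_n^iX_n^i,\qquad w_n^i=w_n^i(\alpha_n),\qquad
w_n^i(\alpha):=\frac{e^{-\alpha\calE(X_n^i)}}{\sum_je^{-\alpha\calE(X_n^j)}} .
\end{equation}
We allow $s_n$ and $\alpha_n$ to change with $n$.

The consensus point is usually presented as a tractable substitute for the best particle, and it is analyzed for $\alpha\to\infty$. Such an analysis waits for a particle to land in a small good set, which takes a number of samples exponential in $d$. It does not tell whether this cost comes from the problem, from the algorithm, or from the proof. We settle this for a natural class of objectives with arbitrarily many local minima.

\subsection{Literature review}

The classical stability theory of PSO freezes the guide. This is the stagnation assumption, and it leads to parameter regions in which the first and second moments stay bounded \cite{CK,JLY,Poli}. Convergence to global minimizers has mostly been studied through mean-field limits \cite{GP,HQR,HKT}, following the theory of Consensus-Based Optimization (CBO) \cite{PTTM,FKR}.

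The two approaches are joined in \cite{BHK}. For Schur-stable $(\lambda,\gamma)$ and small $d\sigma^2$, that paper bounds the mean-square error of \eqref{eq:pso} by $C_1/N+C_2\veps$. Its argument calls for $\alpha\gtrsim1/\veps$ and $\alpha\gtrsim d\log d$, and the constant $C_1$ depends on $\alpha$. For first-order schemes with non-degenerate noise, long-time and finite-particle results are given in \cite{BDP,FHKM,Haug}. Their constants also depend on $\alpha$ or on $d$, and \cite{FHKM} points out that they are in general subject to the curse of dimensionality.

A Gibbs-weighted mean can also be read as an approximate gradient or proximal step \cite{RKGF,NLMV,YPSQ}. In the theory of evolution strategies, the gain from averaging several selected points is known as genetic repair, and it is computed there by asymptotic approximations on model functions \cite{Beyer}. Our upper bound rests on this mechanism.

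A separate literature treats values that are corrupted by a bounded deterministic error. For convex functions, the error that polynomially many queries can tolerate is studied in \cite{SV,BLNR,RL}. Approximate local minima of smooth functions are treated in \cite{JLGJ}. The work closest to ours is \cite{PPTG}. For smooth strongly convex functions on a ball, bounded $\kappa\ge 6$ and a budget of $Q$ queries, it places the tolerable error between $c\veps/\sqrt d$ and $C\veps\sqrt{\log Q/d}$. It lists the exact power of the logarithm as an open question. This logarithm is decisive for us: between polynomial and exponential budgets, $\log Q$ runs from $\log d$ to $d$. To our knowledge, no swarm or consensus method has been shown to match a lower bound over that range.

\subsection{Our contribution}

We work with the following objectives.

\begin{assumption}\label{asm:E}
The function $\calE$ is Borel, and there are $\delta,\Delta\ge0$ such that
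\begin{equation}\label{eq:sandwich}
f\le\calE\le(1+\delta)f+\Delta\qquad\text{on }\R^d .
\end{equation}
Here $f$ has an $L$-Lipschitz gradient, $\min f=0$, and $f$ satisfies the Polyak--\L ojasiewicz (PL) inequality $|\nabla f|^2\ge2\mu f$ with $0<\mu\le L$. The starting point $x_0$ satisfies $f(x_0)\le F$.
\end{assumption}

The algorithm sees only $\calE$, and it is unaffected if a constant is added to $\calE$. No regularity of $\calE-f$ is required, and $f$ need not be convex. The aim is to find $x$ with $f(x)\le\veps$. Such a point satisfies $\calE(x)-\inf\calE\le(1+\delta)\veps+\Delta$. It also lies within $\sqrt{2\veps/\mu}$ of a minimizer of $f$ \cite{KNS}, which is a global minimizer of $\calE$ when $\Delta=0$. We define the condition number and the \emph{roughness} by
\[
\kappa:=\frac L\mu,\qquad \vt:=\kappa\Bigl(\delta+\frac\Delta\veps\Bigr).
\]
Throughout, the swarm starts from $X_0^i=x_0$ and $V_0^i=0$. No initial mass near the minimizer is needed.

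The analysis has three parts.
\begin{itemize}
\item \textbf{Stability without stagnation.} Suppose that the weights are spread over $\sqrt N$ effective particles, and that $d^2\le N\le e^{cd}$. Then the shape of the moving swarm follows the stagnation dynamics up to a relative error $O(\sqrt{\log N/d})$, for every objective.
\item \textbf{Descent by averaging.} Up to a small error, the values of $f$ across the swarm are an affine function of $N$ independent Gaussian scores. The consensus point selects a large deviation of these scores and cancels the motion in the other directions. This gains a factor $\sqrt{\log N}$ over the perturbation.
\item \textbf{Lower bounds.} We construct PL functions whose only way down is a valley in a hidden direction. No algorithm can find the valley quickly.
\end{itemize}

The results are as follows. Theorem~\ref{thm:small} covers all parameters for which the stagnation dynamics is mean-square stable. If
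\[
\max\{2\log d,\ C_0\,d\,\vt^2\}\le\log N\le c_0\,d,
\]
then, with probability at least $1-1/N$, the error decays geometrically down to $\veps$ during the first $N$ steps. The rate is of order $\kappa^{-1}\sqrt{\log N/d}$. The constants depend only on $\lambda$, $\gamma$ and $\sigma\sqrt d$, and the schedule $s_n$ uses $L$, $\mu$, $F$ and $\veps$. Theorem~\ref{thm:large} treats arbitrary $\vt$ for $\lambda=\gamma=1$ and small $\sigma$. Theorem~\ref{thm:lower} is a lower bound for all randomized algorithms.

Corollary~\ref{cor:main} combines them. Let $Q^\star$ be the minimax number of evaluations and $Q_{\rm PSO}$ the number used by \eqref{eq:pso}. For $d\ge2$, $2\Delta\le\veps\le F/2$, and either $\Delta=0$ or $\kappa\ge10^4$,
\[
\tfrac14\,(1+\vt^2)^{cd}\ \le\ Q^\star\ \le\ Q_{\rm PSO}\ \le\ \bigl(d\kappa\log(4F/\veps)\bigr)^C\,(1+\vt^2)^{Cd},
\]
with absolute constants $c,C>0$. Finally, Theorem~\ref{thm:best} shows that the classical global best is not optimal. For $\Delta=0$ its exponent is at least of order $d\log(1+\vt)$, compared with $d\log(1+\vt^2)$ for the consensus point. We have not tried to optimize constants, and those produced by the proofs are large.

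\section{Stability of the swarm via the stagnation dynamics}\label{sec:stability}

We first control the swarm without using any property of $\calE$. The difficulty is that the noise amplitude of each particle depends on $g_n$, and hence on the objective and on all the other particles.

\begin{assumption}\label{asm:par}
With $\varsigma:=\sigma\sqrt d$, the parameters satisfy
\begin{equation}\label{eq:region}
0<\gamma<2,\qquad0<\lambda<4-2\gamma,\qquad0<\varsigma^2<\frac{\gamma\lambda(4-2\gamma-\lambda)}{2-\gamma}.
\end{equation}
The weight parameter is
\begin{equation}\label{eq:ess}
\alpha_n:=\sup\Bigl\{\alpha\ge0:\ \sum_iw_n^i(\alpha)^2\le N^{-1/2}\Bigr\}.
\end{equation}
If $\alpha_n=\infty$, we use the limiting weights, which are uniform on the best particles.
\end{assumption}

By continuity, $\sum_i(w_n^i)^2\le N^{-1/2}$, with equality when $\alpha_n<\infty$. Computing $\alpha_n$ takes no additional evaluations. Tuning a temperature by the effective sample size $1/\sum_i(w_n^i)^2$ is standard in sequential Monte Carlo, and it was used for consensus methods in \cite{CHSV}.

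Until the end of Section~\ref{sec:small}, Assumption~\ref{asm:par} is in force, and $c,C$ denote positive constants that depend only on $(\lambda,\gamma,\varsigma)$. We assume
\begin{equation}\label{eq:size}
d\ge2,\qquad N\ge d^2,\qquad \eta:=\sqrt{\ell/d}\le\eta_0,\quad\text{where }\ell:=\log N .
\end{equation}
The constant $\eta_0\le1$ depends only on $(\lambda,\gamma,\varsigma)$ and will be decreased finitely many times. Since \eqref{eq:size} forces $d\ge\eta_0^{-2}$, we may treat $N$ as larger than any given constant. Let $\calF_n$ be generated by the $\xi_k^i$ with $k<n$.

\subsection{Center and shape}

Define the center $m_n$ by running \eqref{eq:pso} without noise along the actual guides:
\[
m_0=x_0,\quad u_0=0,\qquad h_n:=g_n-m_n,\qquad u_{n+1}=(1-\gamma)u_n+\lambda h_n,\qquad m_{n+1}=m_n+u_{n+1}.
\]
The variables $m_n$, $u_n$ and $h_n$ are $\calF_n$-measurable. Let
\[
a_0=0,\qquad a_1=1,\qquad a_{j+1}=(2-\gamma-\lambda)a_j-(1-\gamma)a_{j-1}.
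\]
Subtracting the recursion of the center from \eqref{eq:pso}, we find that $Y_n^i:=X_n^i-m_n$ satisfies
\begin{equation}\label{eq:Y}
Y_n^i=\sigma\sum_{k<n}a_{n-k}\,b_k^i\,\xi_k^i,\qquad b_k^i:=s_k+|h_k-Y_k^i|,\qquad h_n=\sum_iw_n^iY_n^i .
\end{equation}
The first two conditions in \eqref{eq:region} are the Schur conditions of \cite{BHK}. They provide $\varrho\in(0,1)$ with $|a_j|\le C\varrho^j$ and $|1-\gamma|\le\varrho$. The formula for the stationary variance of a second-order autoregression gives
\[
\sum_{j\ge1}a_j^2=\frac{2-\gamma}{\gamma\lambda(4-2\gamma-\lambda)} .
\]
The last condition in \eqref{eq:region} therefore reads $\varsigma^2\sum_ja_j^2<1$.

\begin{remark}[The stability region]
Freeze $g_n=0$, put $s_n=0$, and start from a nonzero state. Then $v_n:=\E|X_n^i|^2$ equals $\varsigma^2\sum_{k<n}a_{n-k}^2v_k$ plus a nonnegative, geometrically decaying term. So $v_n$ decays geometrically if and only if $\varsigma^2\sum_ja_j^2<1$. Thus \eqref{eq:region} is the exact mean-square stability region under stagnation. In particular, it contains the small-noise region of \cite[Proposition 1]{BHK} for $\sigma>0$.
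\end{remark}

Fix $\omega_0\in(\sqrt\varrho,1)$ so close to $1$ that
\[
q:=\varsigma\Bigl(\sum_{j\ge1}a_j^2\,\omega_0^{-2j}\Bigr)^{1/2}<1 .
\]
We call a deterministic schedule \emph{slow} if $\omega_0s_n\le s_{n+1}\le s_n$ for all $n$. For a slow schedule,
\begin{equation}\label{eq:sums}
\varsigma^2\sum_{k<n}a_{n-k}^2s_k^2\le q^2s_n^2,\qquad \sum_{k<n}(n-k)\,|a_{n-k}|\Bigl(\frac{s_k}{s_n}\Bigr)^2\le C .
\end{equation}

We compare the swarm with a Gaussian cloud of deterministic radius. Set $r_0=0$ and
\[
\bar b_k:=s_k+r_k,\qquad t_{n,k}:=\sigma a_{n-k}\bar b_k,\qquad r_n^2:=d\sum_{k<n}t_{n,k}^2,\qquad \bar Y_n^i:=\sum_{k<n}t_{n,k}\xi_k^i .
\]
Induction with \eqref{eq:sums} gives the upper bound below, and $a_1=1$ gives the lower bound:
\begin{equation}\label{eq:r}
\varsigma s_n\le r_n\le\frac q{1-q}\,s_n\qquad(n\ge1).
\end{equation}

\subsection{Shape estimates}

The next lemma is uniform over all weights with large effective sample size. This is what makes our estimates independent of $\calE$. Its proof is in Appendix~\ref{app}.

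\begin{lemma}\label{lem:noise}
On an event $\Omega_1$ of probability at least $1-N^{-2}$, the following hold for all $i\le N$ and $0\le k,l<N$:
\begin{gather}
\bigl|\langle\xi_k^i,\xi_l^i\rangle-d\,\mathbf 1_{k=l}\bigr|\le C\eta d,\qquad|\xi_k^i|\le2\sqrt d,\label{eq:gram}\\
\Bigl|\sum_{j=1}^Nv_j\xi_k^j\Bigr|\le C\sqrt\ell\qquad\text{for all $v\in\R^N$ with }\|v\|_1\le1,\ \|v\|_2\le N^{-1/4}.\label{eq:average}
\end{gather}
\end{lemma}

\begin{proposition}[Shape of the swarm]\label{prop:shape}
Let the schedule be slow. On $\Omega_1$, for all $i\le N$ and $0\le k\le n\le N$,
\begin{gather*}
|Y_n^i|+b_n^i\le Cs_n,\qquad |m_n-m_k|\le C\eta\,(n-k)\,s_k,\\
|h_n|+|u_n|+|b_n^i-\bar b_n|+|Y_n^i-\bar Y_n^i|\le C\eta s_n .
\end{gather*}
\end{proposition}

\begin{proof}
\textbf{Step 1: Bounded amplitudes.} Put $B:=2/(1-q)$, and suppose that $b_k^i\le Bs_k$ for all $i$ and all $k<n$. Let
\[
S_n^i:=\varsigma\Bigl(\sum_{k<n}a_{n-k}^2(b_k^i)^2\Bigr)^{1/2}\le qBs_n .
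\]
Expanding the square in \eqref{eq:Y} and using \eqref{eq:gram} and \eqref{eq:sums}, we obtain
\begin{equation}\label{eq:norm}
\bigl||Y_n^i|^2-(S_n^i)^2\bigr|\le C\eta\Bigl(\sum_{k<n}|a_{n-k}|b_k^i\Bigr)^2\le C\eta B^2s_n^2 .
\end{equation}
For each $k<n$, the vector with entries $w_n^jb_k^j/(Bs_k)$ is admissible in \eqref{eq:average}. Since $\sigma\sqrt\ell=\varsigma\eta$,
\[
|h_n|\le\sigma\sum_{k<n}|a_{n-k}|\Bigl|\sum_jw_n^jb_k^j\xi_k^j\Bigr|\le C\eta Bs_n .
\]
Hence
\[
b_n^i\le s_n+\bigl(\sqrt{q^2+C\eta}+C\eta\bigr)Bs_n\le s_n+\tfrac{1+q}2Bs_n=Bs_n
\]
if $\eta_0$ is small. This closes the induction and proves the bounds on $Y_n^i$, $b_n^i$ and $h_n$.

\textbf{Step 2: Comparison with the Gaussian cloud.} For $n\ge1$ we have $S_n^i\ge\varsigma s_n$. So \eqref{eq:norm} gives $\bigl||Y_n^i|-S_n^i\bigr|\le C\eta s_n$. Put $D_n:=|b_n^i-\bar b_n|/s_n$, so that $D_0=0$. The triangle inequality in $\ell^2$ and \eqref{eq:sums} give $|S_n^i-r_n|\le qs_n\max_{k<n}D_k$. Therefore
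\[
D_n\le C\eta+q\max_{k<n}D_k,
\]
and so $D_n\le C\eta/(1-q)$. The bound on $Y_n^i-\bar Y_n^i$ follows from $|\xi_k^i|\le2\sqrt d$ and \eqref{eq:sums}.

\textbf{Step 3: Motion of the center.} We have $u_n=\lambda\sum_{k<n}(1-\gamma)^{n-1-k}h_k$ and $|1-\gamma|<\omega_0$. Hence $|u_n|\le C\eta s_n$. Summing these increments bounds $m_n-m_k$.
\end{proof}

\section{Global convergence via averaging and selection}\label{sec:convergence}

By Proposition~\ref{prop:shape}, the particles lie at distance of order $s_n$ from the center, while the consensus point lies within $C\eta s_n$ of it. We now show that a fixed fraction of this displacement points downhill, unless the gradient of $f$ is too small to be seen through the perturbation.

\subsection{Linearization across the swarm}

Let $f$ have an $L$-Lipschitz gradient, and put $G_n:=|\nabla f(m_n)|$. Let $e_n:=\nabla f(m_n)/G_n$, or a fixed unit vector if $G_n=0$. Define the scores
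\[
\zeta_k^i:=\langle e_k,\xi_k^i\rangle,\qquad Z_n^i:=\sum_{k<n}t_{n,k}\zeta_k^i .
\]
Since $e_k$ is $\calF_k$-measurable, the whole array $(\zeta_k^i)$ consists of independent standard Gaussian variables. Thus, although the particles interact, $Z_n^1,\dots,Z_n^N$ are independent with law $\mathcal N(0,r_n^2/d)$. The following consequence is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:scores}
Let $\beta:=1/1600$. On an event $\Omega_2$ of probability at least $1-N^{-2}$, the following hold for all $i\le N$ and $0\le k<n\le N$:
\[
|\zeta_k^i|\le5\sqrt\ell,\qquad Z_n^i\ge-5\eta r_n,\qquad\#\{j:\ Z_n^j\le-\sqrt\beta\,\eta r_n\}\ge N^{1-\beta}.
\]
\end{lemma}

Write
\[
\calR_m(y):=f(m+y)-f(m)-\langle\nabla f(m),y\rangle .
\]
On the swarm this remainder can be of order $Ls_n^2$, which is too large to discard. However, it is nearly the same for all particles, and the weights ignore a common constant.

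\begin{proposition}[Linearization]\label{prop:linear}
Let the schedule be slow. There is an event $\Omega\subset\Omega_1\cap\Omega_2$ of probability at least $1-1/N$ on which, for all $i,j\le N$ and $1\le n\le N$,
\begin{align}
\bigl|\langle\nabla f(m_n),Y_n^i\rangle-G_nZ_n^i\bigr|&\le C\eta^2s_nG_n+C\eta Ls_n^2,\label{eq:L1}\\
\bigl|\calR_{m_n}(Y_n^i)-\calR_{m_n}(Y_n^j)\bigr|&\le C\eta Ls_n^2 .\label{eq:L2}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1: The linear term.} We work on $\Omega_1\cap\Omega_2$. Since $\langle\nabla f(m_k),\xi_k^i\rangle=G_k\zeta_k^i$, Proposition~\ref{prop:shape} gives
\[
\bigl|\langle\nabla f(m_n),\xi_k^i\rangle-G_n\zeta_k^i\bigr|\le2L|m_n-m_k|\,|\xi_k^i|\le C\eta L(n-k)s_k\sqrt d .
\]
Multiply by $\sigma|a_{n-k}|b_k^i$ and sum over $k<n$. By \eqref{eq:sums}, the total is at most $C\eta Ls_n^2$. Moreover,
\[
\Bigl|\sigma\sum_{k<n}a_{n-k}(b_k^i-\bar b_k)\zeta_k^i\Bigr|\le C\sigma\sqrt\ell\,\eta s_n\le C\eta^2s_n .
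\]
These two bounds prove \eqref{eq:L1}.

\textbf{Step 2: Exchanging one noise vector at a time.} The remainder satisfies
\begin{equation}\label{eq:Rgrad}
|\nabla\calR_m(y)|\le L|y|,\qquad|\nabla\calR_m(y)-\nabla\calR_{m'}(y)|\le2L|m-m'| .
\end{equation}
By the first bound and Proposition~\ref{prop:shape}, it suffices to prove \eqref{eq:L2} with $\bar Y$ in place of $Y$. Fix $n$ and $i\ne j$. For $k<n$ set
\[
P_k:=\sum_{l<k}t_{n,l}\xi_l^i+\sum_{k<l<n}t_{n,l}\xi_l^j,\qquad
J_k(m):=\calR_m(P_k+t_{n,k}\xi_k^i)-\calR_m(P_k+t_{n,k}\xi_k^j).
\]
The sum telescopes:
\[
\calR_{m_n}(\bar Y_n^i)-\calR_{m_n}(\bar Y_n^j)=\sum_{k<n}J_k(m_n).
\]
The center $m_n$ depends on the noise being exchanged, so we move it back to time $k$. By \eqref{eq:Rgrad}, on $\Omega_1$,
\[
|J_k(m_n)-J_k(m_k)|\le2L|m_n-m_k|\,|t_{n,k}|\,|\xi_k^i-\xi_k^j|\le C\eta L(n-k)|a_{n-k}|s_k^2 .
\]
By \eqref{eq:sums}, these errors add up to at most $C\eta Ls_n^2$.

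\textbf{Step 3: Concentration.} The pair $(m_k,P_k)$ is a function of noise vectors with time index different from $k$. It is therefore independent of $(\xi_k^i,\xi_k^j)$. Let $\Pi$ be the projection onto the ball of radius $2\sqrt d$ about the origin. Since $\sqrt d\,|t_{n,k}|\le r_n$, the function
\[
\varphi(\xi):=\calR_{m_k}(P_k+t_{n,k}\Pi\xi)
\]
is Lipschitz with constant $K:=L|t_{n,k}|(|P_k|+2r_n)$. Gaussian concentration \eqref{eq:conc}, applied conditionally on $(m_k,P_k)$, shows that
\[
|\varphi(\xi_k^i)-\varphi(\xi_k^j)|\le10K\sqrt\ell
\]
outside an event of probability $4N^{-12}$.

Let $\Omega$ be the subset of $\Omega_1\cap\Omega_2$ on which this holds for all of the at most $N^4$ choices of $(i,j,k,n)$. Then $\proba(\Omega)\ge1-1/N$. On $\Omega$ the projection is inactive and $|P_k|\le Cs_n$. Hence $|J_k(m_k)|\le C\eta Ls_n|a_{n-k}|s_k$, and summing over $k$ proves \eqref{eq:L2}.
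\end{proof}

\subsection{Descent of the consensus point}

The next lemma takes the place of the quantitative Laplace principle. It compares the weighted mean of the values with a quantile, rather than with the minimum.

\begin{lemma}\label{lem:select}
Let $E_1,\dots,E_N$ be real numbers with minimum $E_{\min}$, and let $w_i\propto e^{-\alpha E_i}$ with $\alpha$ chosen as in \eqref{eq:ess}. Suppose that at least $N^{1-\beta}$ of the $E_i$ are at most $b$, where $0<\beta\le1/4$. Then
\[
\sum_iw_iE_i\le b+4\beta(b-E_{\min}).
\]
\end{lemma}

\begin{proof}
If $\alpha=\infty$, the left side equals $E_{\min}$ and the claim is clear. Otherwise, let $W:=\sum_ie^{-\alpha E_i}$, so that $W\ge N^{1-\beta}e^{-\alpha b}$. Then
\[
N^{-1/2}=\sum_iw_i^2\le\max_iw_i\le N^{\beta-1}e^{\alpha(b-E_{\min})},
\]
which gives $\alpha(b-E_{\min})\ge\ell/4$. The entropy of $w$ equals $\alpha\sum_iw_iE_i+\log W$ and is at most $\ell$. Hence $\sum_iw_iE_i\le b+\beta\ell/\alpha$, and the claim follows.
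\end{proof}

To remove the inertia we use the auxiliary sequence familiar from the heavy-ball method \cite{GFJ}:
\[
y_n:=m_n+\frac{1-\gamma}\gamma\,u_n,\qquad\text{which satisfies}\qquad y_{n+1}=y_n+\frac\lambda\gamma\,h_n .
\]
Since $h_0=0$, we have $y_1=y_0=x_0$. Let
\[
O_n:=\max_{i,j}\bigl[(\calE-f)(X_n^i)-(\calE-f)(X_n^j)\bigr]
\]
be the oscillation of the perturbation over the swarm. The following estimate uses neither \eqref{eq:sandwich} nor the PL inequality.

\begin{proposition}[Descent inequality]\label{prop:descent}
Let the schedule be slow, let $f$ have an $L$-Lipschitz gradient, and let $\calE$ be any Borel function. There are $c_1,C_1>0$, depending only on $(\lambda,\gamma,\varsigma)$, such that on $\Omega$, for $1\le n\le N$,
\begin{equation}\label{eq:descent}
f(y_{n+1})\le f(y_n)-c_1\eta s_n|\nabla f(y_n)|+C_1\bigl(\eta Ls_n^2+O_n\bigr).
\end{equation}
\end{proposition}

\begin{proof}
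Subtract a common constant from the values by setting
\[
E_i:=\calE(X_n^i)-f(m_n)-\calR_{m_n}(Y_n^1)-(\calE-f)(X_n^1).
\]
This changes neither $\alpha_n$ nor the weights. By Proposition~\ref{prop:linear},
\[
|E_i-\langle\nabla f(m_n),Y_n^i\rangle|\le\mathfrak e,\qquad|E_i-G_nZ_n^i|\le\mathfrak e,\qquad\text{where }\ \mathfrak e:=C\eta^2s_nG_n+C\eta Ls_n^2+O_n .
\]
By Lemma~\ref{lem:scores}, we may apply Lemma~\ref{lem:select} with $b=-\sqrt\beta\,\eta r_nG_n+\mathfrak e$, and we have $b-E_{\min}\le5\eta r_nG_n+2\mathfrak e$. Since $\sqrt\beta-20\beta=1/80$,
\[
\langle\nabla f(m_n),h_n\rangle\le\sum_iw_n^iE_i+\mathfrak e\le-\tfrac1{80}\,\eta r_nG_n+3\mathfrak e .
\]
By \eqref{eq:r}, the term $C\eta^2s_nG_n$ is absorbed by the negative term when $\eta_0$ is small. Thus
\[
\langle\nabla f(m_n),h_n\rangle\le-c\eta s_nG_n+C\bigl(\eta Ls_n^2+O_n\bigr).
\]
Finally, smoothness gives
\[
f(y_{n+1})\le f(y_n)+\frac\lambda\gamma\langle\nabla f(y_n),h_n\rangle+CL|h_n|^2 .
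\]
Since $|h_n|\le C\eta s_n$ and $|\nabla f(y_n)-\nabla f(m_n)|\le C\eta Ls_n$, we obtain \eqref{eq:descent}.
\end{proof}

\subsection{Convergence for small roughness}\label{sec:small}

\begin{theorem}\label{thm:small}
Let $d\ge2$ and $\veps>0$, and let Assumptions~\ref{asm:E} and~\ref{asm:par} hold. There are constants $c_0,C_0,A,\nu>0$, depending only on $(\lambda,\gamma,\sigma\sqrt d)$, with the following property. Suppose that
\begin{equation}\label{eq:N}
\max\{2\log d,\ C_0\,d\,\vt^2\}\le\log N\le c_0\,d,
\end{equation}
and choose
\[
s_n:=\frac{A\sqrt{\mu\Phi_n}}L,\qquad\Phi_n:=\max\Bigl\{2F\Bigl(1-\frac{\nu\eta}\kappa\Bigr)^n,\ \frac\veps2\Bigr\},\qquad\eta=\sqrt{\frac{\log N}d}.
\]
Then, with probability at least $1-1/N$, for all $0\le n\le N$,
\[
\max\bigl\{f(g_n),f(X_n^1),\dots,f(X_n^N)\bigr\}\le\max\Bigl\{4F\Bigl(1-\frac{\nu\eta}\kappa\Bigr)^n,\ \veps\Bigr\}.
\]
On this event, $f(g_n)\le\veps$ whenever $\frac\kappa{\nu\eta}\log(4F/\veps)\le n\le N$.
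\end{theorem}

\begin{proof}
Let $A\le\min\{1,c_1/(6C_1)\}$ be a small constant, and put
\[
\nu:=c_1A/2,\qquad c_0:=\eta_0^2,\qquad C_0:=A^{-4}.
\]
We take $A$ so small that $\nu\le\min\{1/4,1-\omega_0^2\}$. Then the schedule is slow. Condition \eqref{eq:N} gives \eqref{eq:size} and $\vt\le A^2\eta$. Note also that $Ls_n^2=A^2\Phi_n/\kappa$.

We prove by induction that $f(y_n)\le\Phi_n$ on $\Omega$ for $n\le N$. This holds for $n=0,1$, because $y_0=y_1=x_0$ and $\Phi_0\ge\Phi_1\ge F$.

\textbf{Step 1: From the center to the swarm.} Suppose that $f(y_n)\le\Phi_n$. A nonnegative function with $L$-Lipschitz gradient satisfies $|\nabla f|^2\le2Lf$. Hence $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. By Proposition~\ref{prop:shape}, all particles and $g_n$ lie within $Cs_n$ of $y_n$. At each of these points,
\begin{equation}\label{eq:swarmlevel}
f\le(1+CA)^2\Phi_n\le2\Phi_n
\end{equation}
if $A$ is small. By \eqref{eq:sandwich} and $\veps\le2\Phi_n$,
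\[
O_n\le2\delta\Phi_n+\Delta\le\frac{2\vt\Phi_n}\kappa\le\frac{2A^2\eta\Phi_n}\kappa .
\]
The last term of \eqref{eq:descent} is therefore at most $3C_1A^2\eta\Phi_n/\kappa\le\nu\eta\Phi_n/\kappa$.

\textbf{Step 2: From the swarm to the center.} Let $1\le n<N$. If $f(y_n)\ge\Phi_n/2$, the PL inequality gives $|\nabla f(y_n)|\ge\sqrt{\mu\Phi_n}$. The descent term in \eqref{eq:descent} is then at least $2\nu\eta\Phi_n/\kappa$, and
\[
f(y_{n+1})\le(1-\nu\eta/\kappa)\Phi_n\le\Phi_{n+1}.
\]
If $f(y_n)<\Phi_n/2$, then $f(y_{n+1})\le(\frac12+\nu)\Phi_n\le(1-\nu)\Phi_n\le\Phi_{n+1}$.

This completes the induction, and \eqref{eq:swarmlevel} gives the theorem.
\end{proof}

\begin{remark}[The factor $\sqrt{\log N}$]
For $\delta=0$, the theorem tolerates an additive error $\Delta=c\,\veps\kappa^{-1}\sqrt{\log N/d}$ with at most $N(N+1)$ evaluations, provided $N$ exceeds the stated number of steps. So for unconstrained problems with bounded $\kappa$, the factor $\sqrt{\log Q}$ in the impossibility bound of \cite{PPTG} is actually attained. For convex $f$, the two-point method of \cite{PPTG} has $\kappa^{-1/2}$ in place of $\kappa^{-1}$ but does not gain this factor. Theorem~\ref{thm:lower} shows that $\kappa^{-1}$ cannot be improved on the PL class.
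\end{remark}

\subsection{Convergence for large roughness}

When $\vt$ is bounded below, a volume argument of the kind used for random search already gives the right exponent. Here we take $\alpha=\infty$, by which we now mean that $g_n$ is the best current particle, with ties broken by index.

\begin{theorem}\label{thm:large}
Let Assumption~\ref{asm:E} hold, and let $\veps>0$ satisfy $\veps\ge2\Delta$. Put
\[
\vt_+:=\max\{1,\vt\},\qquad\omega:=(1+\vt_+/\kappa)^{-1},\qquad\Phi_n:=\max\{\omega^{2n}F,\veps\}.
\]
Choose $\lambda=\gamma=1$, $\alpha=\infty$, and
\[
N\ge(223\,\vt_+^3)^{2d},\qquad0<\sigma\le\frac\omega{16\sqrt{\log N}},\qquad s_n:=\frac{3(1-\omega)}{\sigma\sqrt d}\sqrt{\frac{2\Phi_n}\mu}.
\]
Then, with probability at least $1-1/N$, we have $f(g_n)\le\Phi_n$ for all $n\le N$. On this event, $f(g_n)\le\veps$ whenever $\kappa\log(F/\veps)\le n\le N$.
\end{theorem}

\begin{proof}
The update is $X_{n+1}^i=g_n+\sigma(s_n+|g_n-X_n^i|)\xi_n^i$. Write $\ell=\log N$ and $\rho_n:=\sigma\sqrt d\,s_n$. We propagate the statement
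\begin{equation}\label{eq:ind}
f(g_n)\le\Phi_n,\qquad\max_i|g_n-X_n^i|\le s_n,
\end{equation}
which holds for $n=0$. Condition on $\calF_n$ and assume \eqref{eq:ind}.

\textbf{Step 1: The spread.} Since $\ell\ge d$, \eqref{eq:conc} shows that $\max_i|\xi_n^i|\le4\sqrt\ell$ outside an event of probability $N^{-3}$. In that case the new swarm has diameter at most $16\sigma\sqrt\ell\,s_n\le\omega s_n\le s_{n+1}$.

\textbf{Step 2: A good ball.} Along the gradient flow $\dot x=-\nabla f(x)$, the PL inequality gives $f\to0$ and
\[
\frac{\mathrm d}{\mathrm dt}\sqrt f\le-\sqrt{\mu/2}\,|\dot x|\qquad\text{while }f>0 .
\]
Following the flow from $g_n$, we find a point $p$ with
\[
f(p)\le\omega^6\Phi_n,\qquad|p-g_n|\le(1-\omega^3)\sqrt{2\Phi_n/\mu}\le\rho_n .
\]
The set
\[
\bigl\{x:\ f(p)+\langle\nabla f(p),x-p\rangle+\tfrac L2|x-p|^2\le\omega^4\Phi_n\bigr\}
\]
is a ball that contains $p$, and $f\le\omega^4\Phi_n$ on it. Its radius is at least
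\[
\sqrt{2(\omega^4-\omega^6)\Phi_n/L}\ \ge\ \frac{\omega^2\rho_n}{3\sqrt{\kappa(1-\omega)}}\ \ge\ \frac{\rho_n}{12\vt_+^3}=:r .
\]
Here we used $\kappa(1-\omega)\le\vt_+$ and $\omega\ge1/(2\vt_+)$. This ball contains a ball of radius $r$ that still contains $p$. The smaller ball lies within distance $2\rho_n$ of $g_n$, and it contains a cube of side $2r/\sqrt d$.

Each new particle is Gaussian about $g_n$, with variance between $\rho_n^2/d$ and $4\rho_n^2/d$ in each coordinate. It hits the smaller ball with probability at least
\[
\Bigl(\frac{2r}{\sqrt d}\Bigr)^d\Bigl(\frac d{8\pi\rho_n^2}\Bigr)^{d/2}e^{-2d}\ge(223\,\vt_+^3)^{-d}\ge N^{-1/2}.
\]
The new particles are conditionally independent, so all of them miss with probability at most $e^{-\sqrt N}\le N^{-3}$.

\textbf{Step 3: Selection.} Let $a:=\Delta/\veps\le1/2$. Since $\omega^{-2}\ge(1+\delta+a)^2\ge(1+\delta)(1+2a)$, we have $(1+\delta)\omega^2\le1-a$. If some particle hits the ball, then
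\[
f(g_{n+1})\le\calE(g_{n+1})\le(1+\delta)\omega^4\Phi_n+\Delta\le(1-a)\Phi_{n+1}+a\Phi_{n+1}=\Phi_{n+1}.
\]
Thus \eqref{eq:ind} fails at a given step with conditional probability at most $2N^{-3}$. A union bound proves the first claim. The second follows from $2\log(1/\omega)\ge2\log(1+1/\kappa)\ge1/\kappa$.
\end{proof}

\begin{remark}[The objectives of \cite{BHK}]
Let $\calE$ satisfy Assumptions 1 and 2 of \cite{BHK}, with minimizer $x^\star$, and fix $r>0$. Then
\[
c_r:=\inf_{|x-x^\star|\ge r}\frac{\calE(x)-\calE(x^\star)}{|x-x^\star|^2}>0 .
\]
By continuity and the quadratic upper bound, $\calE-\calE(x^\star)+c_rr^2$ satisfies \eqref{eq:sandwich} with $f=c_r|x-x^\star|^2$, $\Delta=2c_rr^2$ and some finite $\delta$. Theorem~\ref{thm:large} with $\veps=2\Delta$ therefore applies to every such objective. It gives $|g_n-x^\star|\le2r$ with an explicit number of particles.
\end{remark}

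\section{Lower bounds and optimality of the swarm}\label{sec:lower}

In this section $c$ and $C$ are absolute constants. Consider randomized algorithms that know $(L,\mu,\delta,\Delta,F,\veps,x_0)$, evaluate $\calE$ at adaptively chosen points of $\R^d$, and return a point $\hat x$. Let $Q^\star$ be the smallest number of evaluations with which some algorithm achieves $\proba(f(\hat x)\le\veps)\ge3/4$ for every pair $(f,\calE)$ in Assumption~\ref{asm:E}.

By translating and by rescaling arguments and values, we see that $Q^\star$ depends only on $d$, $\kappa$, $\delta$, $\Delta/\veps$ and $F/\veps$. We may thus take $x_0=0$ and choose $L$ and $\veps$ as is convenient. If $z$ is uniform on the unit sphere and $d\ge2$, then (see Appendix~\ref{app})
\begin{equation}\label{eq:cap}
\proba\bigl(|\langle x,z\rangle|>\tau|x|\bigr)\le(1-\tau^2)^{(d-1)/2}\qquad(x\in\R^d,\ 0\le\tau<1).
\end{equation}

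\subsection{A lower bound for all algorithms}

The device of hiding a random direction comes from \cite{SV,RL}. The next lemma is a variant of \cite[Lemma II.4]{PPTG}.

\begin{lemma}\label{lem:hide}
Let $d\ge2$, $F\ge2\veps$ and $\tau\in[0,1)$. For each unit vector $z$, let $f_z$ satisfy the conditions on $f$ in Assumption~\ref{asm:E}, with $f_z(x)$ continuous in $(z,x)$. Suppose that $f_z(0)\le2\veps$, and that $f_z(x)>\veps$ whenever $\langle x,z\rangle\le0$. Suppose also that a Borel function $H$, independent of $z$, satisfies
\[
f_z\le H\le(1+\delta)f_z+\Delta\qquad\text{on }\ U_z:=\{x:\ |\langle x,z\rangle|\le\tau|x|\}.
\]
Then $Q^\star\ge\frac14(1-\tau^2)^{-(d-1)/2}$.
\end{lemma}

\begin{proof}
The function $\calE_z:=\med\{f_z,H,(1+\delta)f_z+\Delta\}$ satisfies \eqref{eq:sandwich} and equals $H$ on $U_z$. Take $z$ uniform, and run an algorithm with $Q$ evaluations on $H$. Its queries and its output are independent of $z$. If all queries lie in $U_z$, the run on $\calE_z$ with the same internal randomness is identical. It can then succeed only if $\langle\hat x,z\rangle>0$. By \eqref{eq:cap}, the success probability averaged over $z$ is at most $Q(1-\tau^2)^{(d-1)/2}+1/2$. This must be at least $3/4$.
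\end{proof}

Our hard functions are paraboloids from whose bottom a conical valley leads further down. For $0<t\le1/2$ and $R\ge20$, put $p:=R/(R+1)$ and $w:=x+pz$, and define
\begin{equation}\label{eq:valley}
\psi:=\frac{\langle w,z\rangle-(1-t)|w|}t,\qquad
f_z(x):=\frac{|w|^2-\psi_+^2}2+\frac{|w-Rz|^2}{2R}=H_0(x)-\frac{\psi_+^2}2 .
\end{equation}
Here $\psi_+=\max\{\psi,0\}$, and $H_0(x):=|x|^2/(2p)+(R-p)/2$ does not depend on $z$.

\begin{lemma}\label{lem:valley}
The function \eqref{eq:valley} has minimum $0$. Its gradient is $L$-Lipschitz and it satisfies the PL inequality, with
\[
L=\frac2t,\qquad\mu=\frac{t^2}{26R},\qquad\kappa=\frac{52R}{t^3}.
\]
Moreover, $f_z(0)\le R/2$, and $f_z(x)>R/4$ whenever $\langle x,z\rangle\le0$.
\end{lemma}

\begin{proof}
For $w\ne0$ write
\[
r=|w|,\qquad\chi=\frac{\langle w,z\rangle}r,\qquad u=\Bigl(1-\frac{1-\chi}t\Bigr)_+\in[0,1].
\]
Then $\psi_+=ru$, and $S:=|w|^2-\psi_+^2=r^2(1-u^2)\ge0$. So $f_z\ge0$, with equality only at $w=Rz$. Also $f_z(0)\le H_0(0)\le R/2$. If $\langle x,z\rangle\le0$, then $f_z(x)\ge(R-1)^2/(2R)>R/4$.

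\textbf{Step 1: Smoothness.} On the open convex cone $\{\psi>0\}$ we have $\chi>1-t$. There
\[
|\nabla\psi|^2=\frac{1-2(1-t)\chi+(1-t)^2}{t^2}\le\frac2t,\qquad-\frac1tI\preceq\psi\nabla^2\psi\preceq0 .
\]
Hence the Hessian of $\psi_+^2/2$ has its spectrum in $[-1/t,2/t]$ on this cone. The gradient $\psi_+\nabla\psi$ is continuous on $\R^d$ and vanishes off the cone. It follows that both $S/2$ and $f_z$ have $(2/t)$-Lipschitz gradients.

\textbf{Step 2: The PL inequality.} In polar coordinates,
\[
f_z=\tfrac12r^2\bigl(1-u^2+1/R\bigr)-r\chi+R/2 .
\]
Let $G=|\nabla f_z|$. The radial and tangential components of the gradient give
\[
G\ge r(1-u^2)-\chi,\qquad G\ge\sqrt{1-\chi^2}\,\bigl(1+ru/t\bigr).
\]
We claim that $S\le8G^2/t$.

If $u\ge1/2$, then $\chi>0$ and $1-u^2\le2(1-\chi)/t\le2(1-\chi^2)/t$. The tangential bound gives $r^2(1-\chi^2)\le4t^2G^2$, so $S\le8tG^2$.

If $u<1/2$, then $1-\chi\ge t/2$. Either $\chi\le0$, or the tangential bound gives $G\ge\sqrt{t/2}$. In both cases $\chi\le\sqrt{2/t}\,G$. The radial bound now yields $r\le\frac43(1+\sqrt{2/t})G\le2\sqrt{2/t}\,G$. Since $S\le r^2$, the claim is proved.

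The function $S/2$ is nonnegative and has a $(2/t)$-Lipschitz gradient. Hence $|\nabla(S/2)|^2\le2S/t\le16G^2/t^2$. As $\nabla f_z=\nabla(S/2)+(w-Rz)/R$, we get $|w-Rz|\le\frac92RG/t$. Therefore
\[
f_z\le\frac{4G^2}t+\frac{81RG^2}{8t^2}\le\frac{13R}{t^2}\,G^2 .
\]
The case $w=0$ follows by continuity.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $\veps>0$ satisfy $2\Delta\le\veps\le F/2$. Assume that $\Delta=0$ or $\kappa\ge10^4$. Then, with an absolute constant $c>0$,
\[
Q^\star\ge\tfrac14\,(1+\vt^2)^{cd}.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:hide} to three families. Put $\theta:=\delta+\Delta/\veps=\vt/\kappa$. Note that $\delta f_z+\Delta\ge\theta\veps$ wherever $f_z\ge\veps$.

\textbf{Step 1: Paraboloids.} The functions $f_z(x)=|x-z|^2$ are admissible for every $\kappa\ge1$. Take $\veps=1/2$ and $\tau=\delta/(2+\delta)$. On $U_z$,
\[
(1-\tau)(1+|x|^2)\le f_z(x)\le(1+\tau)(1+|x|^2)=:H(x).
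\]
Since $(1+\delta)(1-\tau)=1+\tau$, Lemma~\ref{lem:hide} applies. Here $1-\tau^2\le4/(1+\delta)$.

\textbf{Step 2: Wide valleys.} Let $\kappa\ge10^4$. Use \eqref{eq:valley} with
\[
t=\frac12,\qquad R=\frac\kappa{416},\qquad\veps=\frac R4,\qquad\tau=\min\Bigl\{\frac14,\ \frac{\theta R}{384}\Bigr\}.
\]
On $U_z$ we have
\[
\psi=2\langle x,z\rangle+2p-|x+pz|\le3-|x|/2,
\]
and hence $f_z\ge R/2-5\ge\veps$. Compare $\psi$ with the radial function $\phi:=2p-\sqrt{|x|^2+p^2}\le1$. On $U_z$, both are nonpositive when $|x|\ge6$, while $|\psi-\phi|\le4|\langle x,z\rangle|\le24\tau$ when $|x|\le6$. Thus $\frac12|\psi_+^2-\phi_+^2|\le48\tau$ on $U_z$. The function $H:=H_0-\frac12\phi_+^2+48\tau$ therefore satisfies
\[
f_z\le H\le f_z+96\tau\le f_z+\theta\veps\qquad\text{on }U_z,
\]
and Lemma~\ref{lem:hide} applies.

\textbf{Step 3: Narrow valleys.} Let $\vt_1:=\min\{\vt,\kappa\}$ be so large that $t:=(520/\vt_1)^{1/5}\le1/4$. Use \eqref{eq:valley} with
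\[
R=\frac{\kappa t^3}{52},\qquad\veps=\frac R4,\qquad\tau=1-2t .
\]
Then $R\min\{\theta,1\}=10/t^2$. On $U_z$,
\[
t\psi\le(1-2t)|x|+p-(1-t)(|x|-p)\le2 .
\]
Hence, on $U_z$, we have $f_z\ge(R-1)/2-2/t^2\ge\veps$ and
\[
f_z\le H_0\le f_z+2/t^2\le f_z+\theta\veps .
\]
Lemma~\ref{lem:hide} applies with $H=H_0$. Here $1-\tau^2\le4t$.

\textbf{Step 4: Combination.} Fix a large absolute constant $\vt_0$. Suppose first that $\vt\le\vt_0$. We use Step 2 if $\kappa\ge10^4$. Otherwise $\Delta=0$ and $\vt/10^4\le\delta\le\vt_0$, and we use Step 1. In both cases $\tau\ge c\vt$, so
\[
-\log(1-\tau^2)\ge\tau^2\ge c\log(1+\vt^2).
\]
Now let $\vt>\vt_0$. If $\kappa\ge\sqrt\vt$, then $\vt_1\ge\sqrt\vt$ and we use Step 3. Otherwise $\delta\ge\theta-1/2\ge\sqrt\vt-1/2$ and we use Step 1. In both cases $1-\tau^2\le C\vt^{-1/10}\le(1+\vt^2)^{-c}$, provided $\vt_0$ is large. Since $(d-1)/2\ge d/4$, the theorem follows.
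\end{proof}

\subsection{Total cost of the numerical scheme}

\begin{corollary}[Optimality of the exponent]\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:lower}, the parameters of \eqref{eq:pso} can be chosen, as functions of $(d,L,\mu,\delta,\Delta,F,\veps)$ only, so that the following holds. For every $(f,\calE)$ in Assumption~\ref{asm:E}, the final guide satisfies $f\le\veps$ with probability at least $3/4$. The number $Q_{\rm PSO}$ of evaluations satisfies
\[
\tfrac14\,(1+\vt^2)^{cd}\le Q^\star\le Q_{\rm PSO}\le\bigl(d\kappa\log(4F/\veps)\bigr)^C(1+\vt^2)^{Cd},
\]
with absolute constants $c,C>0$.
\end{corollary}

\begin{proof}
Only the last inequality remains. Let $P:=d\kappa\log(4F/\veps)\ge4$. Take the constants of Theorem~\ref{thm:small} for $\lambda=\gamma=1$ and $\varsigma=1/2$. Set
\[
N:=\bigl\lceil\max\{P^{C_2},\ e^{C_0d\vt^2}\}\bigr\rceil,
\]
where the absolute constant $C_2\ge2$ is so large that $P^{C_2}\ge P/\nu$. Then $N\ge d^2$ and $N\ge\frac\kappa{\nu\eta}\log(4F/\veps)$.

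If $\log N\le c_0d$, then Theorem~\ref{thm:small} applies and uses at most $N(N+1)$ evaluations. In this case $\vt^2\le c_0/C_0\le1$, so $\vt^2\le2\log(1+\vt^2)$, and the bound follows.

If $\log N>c_0d$, then $\vt\ge c$ or $d\le C\log P$. In either case,
\[
(223\,\vt_+^3)^{2d}\le P^C(1+\vt^2)^{Cd}.
\]
We then apply Theorem~\ref{thm:large} with $\lceil\max\{P,(223\,\vt_+^3)^{2d}\}\rceil$ particles.
\end{proof}

\subsection{The global best is not optimal}

For small $\vt$, the optimal exponent $d\vt^2$ is lost if the swarm follows its best point. We prove this for the classical global best with arbitrary parameters. We also prove it for the best current particle when $\lambda=\gamma=1$.

\begin{theorem}\label{thm:best}
Let $d\ge3$, $\Delta=0$ and $\delta>0$, so that $\vt=\kappa\delta$. Each of the objectives below works for all $N$, $T$, $\sigma>0$ and all deterministic schedules $(s_n)$.
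\begin{enumerate}
\item[(1)] Let $g_n$ be the best position visited so far, replaced only upon strict improvement. For every $\kappa\ge1$ there is $(f,\calE,x_0)$ as in Assumption~\ref{asm:E}, with $f(x_0)=F>0$, such that for all $\lambda$ and $\gamma$,
\[
\proba\bigl(g_n\ne x_0\text{ for some }n\le T\bigr)\le NT\,(1+\vt)^{-(d-1)/2}.
\]
\item[(2)] Let $g_n$ be the best current particle, and let $\lambda=\gamma=1$, $\kappa=1$ and $\delta\le1$. There is $(f,\calE,x_0)$ as in Assumption~\ref{asm:E} such that
\[
\proba\bigl(f(g_n)\le0.9f(x_0)\text{ for some }n\le T\bigr)\le5NT\,e^{-c\delta d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} Write $x=(x_1,x')\in\R\times\R^{d-1}$. Take
\[
f(x)=\tfrac\mu2\bigl(x_1^2+\kappa|x'|^2\bigr),\qquad x_0=(R,0),\qquad\calE=\med\{f,F,(1+\delta)f\},
\]
where $F=\mu R^2/2$. A point $x$ improves on $x_0$ only if $x_1^2+\kappa|x'|^2<R^2/(1+\delta)$. Since
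\[
R^2\le(1+\delta)x_1^2+(1+1/\delta)(R-x_1)^2,
\]
this forces $\vt|x'|^2<(R-x_1)^2$. Equivalently,
\[
(R-x_1)^2>\frac\vt{1+\vt}\,|x-x_0|^2 .
\]
Up to the first improvement, the swarm coincides with the one whose guide is frozen at $x_0$. For that swarm, $X_n^i-x_0$ has a rotation-invariant law. The claim follows from \eqref{eq:cap} and a union bound.

\textbf{Part (2).} Let $a:=\frac18\log(1+\delta)$, $f(x)=|x|^2$ and $|x_0|=1$, and write $\Lambda(x):=\log|x|^2$. Take
\[
\calE=\med\{f,\ e^{4a}/f,\ e^{8a}f\},\qquad\calE(0)=0 .
\]
On the shell $\{|\Lambda|\le2a\}$ we have $\calE=e^{4a}/f$, which is strictly decreasing in $|x|$.

Write the update as $X_{n+1}^i=g_n+|g_n|\sqrt{v/d}\,\xi_n^i$, where $v=v_n^i>0$ is $\calF_n$-measurable. Outside an event of probability $4NTe^{-cad}$, we have for all $i$ and all $n<T$
\[
d/2\le|\xi_n^i|^2\le2d,\qquad|\langle\xi_n^i,g_n\rangle|\le\tfrac18\sqrt{ad}\,|g_n| .
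\]
These bounds imply
\[
\frac v2-\frac{\sqrt{av}}4\le\frac{|X_{n+1}^i|^2}{|g_n|^2}-1\le2v+\frac{\sqrt{av}}4 .
\]
Call a step short if $v\le a/4$. The increment $\Lambda(X_{n+1}^i)-\Lambda(g_n)$ is then at least $-a/16$ for every step. It is at most $a$ for a short step, and nonnegative for any other step.

Let $I_n$ be the increment of the first particle with a short step, and let $I_n=0$ if there is none. Suppose that $|\Lambda(g_n)|\le a$. Then no new particle has $\Lambda<-2a$, and every short step ends in the shell. The monotonicity of $\calE$ on the shell gives
\[
\Lambda(g_{n+1})-\Lambda(g_n)\ge I_n .
\]
Now let $n\le T$ be the first time with $\Lambda(g_n)<-a$, and let $k<n$ be the last earlier time with $\Lambda(g_k)\ge0$. Then $\Lambda(g_k)\le a/16$, so the last inequality applies at the times $k,\dots,n-1$. It yields $\sum_{j=k}^{n-1}I_j<-a$.

The function $|x|^{2-d}$ is superharmonic, so $\E[e^{-(d-2)I_j/2}\mid\calF_j]\le1$. By the maximal inequality for nonnegative supermartingales, for each fixed $k$ the sums $\sum_{j=k}^{n-1}I_j$ ever fall below $-a$ with probability at most $e^{-(d-2)a/2}$. We sum over $k<T$ and use $a\ge\delta/16$ and $e^{-a}>0.9$.
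\end{proof}

\begin{remark}
Take $\kappa=1$, $\Delta=0$ and $\delta=d^{-1/2}$, and fix $F/\veps\ge2$. For large $d$, Theorem~\ref{thm:small} applies with $N=d^2$ particles and $O(\sqrt d)$ steps. Both rules in Theorem~\ref{thm:best} need $\exp(\Omega(\sqrt d))$ evaluations. Thus the consensus point, which was introduced to approximate the global best, can be superpolynomially more efficient than it.
\end{remark}

\appendix

\section{Proofs of the auxiliary estimates}\label{app}

We use three standard facts about Gaussian variables \cite{BLM,Ver}. If $\xi$ is a standard Gaussian vector and $\varphi$ is $K$-Lipschitz, then
\begin{equation}\label{eq:conc}
\proba\bigl(\varphi(\xi)-\E\varphi(\xi)>Kx\bigr)\le e^{-x^2/2}\qquad(x\ge0).
\end{equation}
In dimension $d$,
\begin{equation}\label{eq:chi}
\proba\bigl(\bigl||\xi|^2-d\bigr|>2\sqrt{dx}+2x\bigr)\le2e^{-x}\qquad(x\ge0).
\end{equation}
Finally, a $d\times M$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt d+\sqrt M$.

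\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Apply \eqref{eq:chi} with $x=10\ell$ to the vectors $\xi_k^i$, and to $(\xi_k^i\pm\xi_l^i)/\sqrt2$ for $k\ne l$. Since $\ell\le d$, polarization gives the first bound in \eqref{eq:gram} outside an event of probability $4N^{-7}$. The second bound follows when $\eta_0$ is small.

For \eqref{eq:average} we use the block decomposition from compressed sensing, as in \cite{PV}. Let $M:=\lceil\sqrt N\rceil\ge d$. For each $k<N$ and each set of $M$ indices $j$, consider the matrix with columns $\xi_k^j$. There are at most $N^{M+1}$ such matrices. By \eqref{eq:conc}, outside an event of probability $N^{-3}$, all of them have norm at most
\[
\sqrt d+\sqrt M+\sqrt{2(M+4)\ell}\le C\sqrt{M\ell}.
\]
Given $v$, sort its entries by decreasing modulus and split them into consecutive blocks of size $M$; the last block may be shorter. The first block has Euclidean norm at most $N^{-1/4}$. Each later block has Euclidean norm at most $M^{-1/2}$ times the $\ell^1$ norm of the preceding block. The Euclidean norms of the blocks therefore add up to at most $2N^{-1/4}\le CM^{-1/2}$. Applying the matrix bound block by block proves \eqref{eq:average}.
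\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
The variables $\zeta_k^i$ and $\sqrt d\,Z_n^i/r_n$ are standard Gaussian, and $\eta r_n=\sqrt\ell\,r_n/\sqrt d$. By \eqref{eq:conc}, the first two claims fail with probability at most $3N^{-10}$. A standard Gaussian variable is below $-\sqrt{\beta\ell}$ with probability at least $cN^{-\beta/2}/\sqrt\ell$, which exceeds $2N^{-\beta}$ for large $N$. For fixed $n$, the count in the third claim is thus binomial with mean at least $2N^{1-\beta}$. By the Chernoff bound, it is below $N^{1-\beta}$ with probability at most $\exp(-N^{1-\beta}/4)$. A union bound over $n\le N$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cap}]
For $x\ne0$, the probability equals
\[
\int_\tau^1(1-s^2)^{(d-3)/2}\,\mathrm ds\ \Big/\int_0^1(1-v^2)^{(d-3)/2}\,\mathrm dv .
\]
Substitute $1-s^2=(1-\tau^2)(1-v^2)$ in the numerator. Then $s\ge v$ and $s\,\mathrm ds=(1-\tau^2)v\,\mathrm dv$, so $\mathrm ds\le(1-\tau^2)\,\mathrm dv$. This gives \eqref{eq:cap}.
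\end{proof}

\end{document}
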